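# Fully Blind Inverse Game Theory: Decoding Rewards and Unknown Regularizers from One Play per Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind inverse game theory recovers the rewards of a zero-sum game when the players' temperature is unknown. It still assumes that their errors follow the logit formula, and that each game is repeated often enough to measure its equilibrium. We remove both assumptions. Each player has an unknown regularizer, and we observe one action pair per game.

Suppose that the larger action set has $k+1$ elements and that the gradients of the regularizers have smoothness $\alpha$. We give a polynomial-time algorithm that forecasts equilibrium play at rate $N^{-\alpha/(2\alpha+k)}$, even on adversarially chosen games. Under a rank condition, it leads to joint recovery of the rewards and both regularizers at that rate. Both guarantees are minimax optimal up to logarithms. For the rewards alone, we locate the point at which blindness starts to cost. For every $\alpha\ge6$, they can be recovered in polynomial time at the parametric rate $N^{-1/2}$ if $k<2\alpha$, and no estimator attains this rate if $k>2\alpha$. The forecasting guarantee also holds along a single trajectory of a Markov game with linear Q-function and unknown dynamics.

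## 1 Introduction

Inverse Game Theory (IGT) infers what competing agents want from what they do. Real agents make mistakes, so the inference needs a model of those mistakes. The usual choice is the logit Quantal Response Equilibrium (QRE) of McKelvey and Palfrey (1995), which adds an entropy term to each player's payoff. In zero-sum games, this choice makes reward recovery a linear problem (Liao et al., 2026).

Virk, Amaglobeli and Syed (2025) observed that an analyst rarely knows how rational the players are. They proposed to decode rewards and rationality together. In their framework, Blind-IGT, rationality is a single number: the temperature multiplying the entropy.

### 1.1 The Challenge: Unknown Regularizers and Unrepeated Games

An analyst who does not know the temperature has little reason to know that the regularizer is entropy. Gaussian or correlated payoff shocks lead to other regularizers (Hofbauer and Sandholm, 2002), and the two players need not share one. Rationality is then a pair of unknown functions.

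One game cannot reveal these functions, because QRE with unrestricted shocks can explain any behavior in it (Haile et al., 2008). We must compare many games, and in observational data each game may occur only once. This creates three difficulties.

- There are no empirical frequencies to insert into the equilibrium equations.
- The likelihood passes through an equilibrium computation and is not concave.
- Each player responds to the opponent's unobserved mixed strategy, which depends on the other unknown function.

### 1.2 Our Contributions

Consider $m\times n$ games with $m\ge n\ge2$, and put $k=m-1$.

**First**, we show that equilibrium play can be learned efficiently (Theorem 4.5). The algorithm needs no initialization, coverage condition or bound on the temperature. Its rate is that of nonparametric regression in $k$ variables, although a game with $d$ features is described by $dmn$ numbers. A slower rate holds for every strongly convex regularizer, smooth or not (Proposition 4.9).

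**Second**, we recover the rewards and both regularizers jointly (Theorem 4.6). The rate is minimax optimal up to a logarithm (Theorem 4.8).

**Third**, and principally, we determine when the parametric rate of Blind-IGT survives. For $\alpha\ge6$, the rewards can be estimated at rate $N^{-1/2}$ when $k<2\alpha$ (Theorem 4.7), and cannot be when $k>2\alpha$ (Theorem 4.8). With $\alpha=6$, for instance, the parametric rate is attainable with up to 12 actions and impossible with 14 or more.

**Finally**, we apply these results to Markov games with unknown transitions (Corollary 5.1).

## 2 Related Work

**Inverse Game Theory.** Liao et al. (2026) study entropy-regularized zero-sum games at a known temperature. Goktas et al. (2025) invert an observed equilibrium by min-max optimization, and Barbara et al. (2026) estimate sets of feasible payoffs. Bertsimas et al. (2015) fit nonparametric variational inequalities to observed equilibria. Ling et al. (2018) learn from contexts and sampled actions, as we do. They use gradient descent on a logit likelihood, without a global guarantee.

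**Semiparametric Choice and Games.** Bajari et al. (2010) estimate games with a known shock distribution. Aradillas-López (2012) and Lewbel and Tang (2015) allow unknown distributions in binary games. Shi et al. (2018) and Allen and Rehbeck (2019) treat one agent with many actions. Ahn et al. (2018) obtain index coefficients as an approximate null vector after matching on estimated choice probabilities, and our final step follows their idea. Two-step methods of this kind smooth choice probabilities over the covariates. Multiple-index least squares (Ichimura and Lee, 1991) instead solves a nonconvex problem, and here it would smooth over $mn-1$ payoff differences.

**Unknown Links and Forecasting.** Isotron and its successors learn a monotone link for one decision maker (Kalai and Sastry, 2009; Kakade et al., 2011). Agarwal et al. (2014) expand an inverse multiclass link in a basis, and Gollakota et al. (2023) learn single-index models through calibration. Our forecaster combines defensive forecasting (Vovk et al., 2005), the potential used in online ridge regression (Vovk, 2001), and expected variational inequalities (Zhang et al., 2025).

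**Bias Correction.** We use partialling out (Robinson, 1988) and undersmoothing with separate samples (Newey and Robins, 2018). Our reward lower bound adapts the mixture construction of Robins et al. (2009). The additional obstacle in games is that the argument of the unknown function, a mixed strategy, is never observed.

**Relation to Blind-IGT.** We keep the linear payoffs, feature-difference matrices and unit normalization of Virk et al. (2025). Their scalar temperature becomes two unknown functions, and their empirical frequencies are replaced by forecasts.

## 3 Preliminaries: Regularized Zero-Sum Games

### 3.1 Matrix Games

We describe a mixed strategy by the probabilities of all actions except the first. Player $j$ therefore chooses
$$z_j\in Z_j=\Big\{u\in\mathbb R_+^{k_j}:\textstyle\sum_a u_a\le1\Big\},\qquad k_1=m-1,\quad k_2=n-1 .$$
Write $Z=Z_1\times Z_2$, and let $Q(z_1,z_2)$ be the expected payoff of the matrix $Q$. Given strongly convex regularizers $R_1,R_2$, the QRE $z^*$ is the unique saddle point of
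$$\max_{z_1\in Z_1}\min_{z_2\in Z_2}\ Q(z_1,z_2)-R_1(z_1)+R_2(z_2).\tag{3.1}$$
The players draw their actions independently. We encode the action pair as a vertex $Y$ of $Z$, so that $\mathbb EY=z^*$.

### 3.2 Markov Games

A discounted Markov game has reward $r$, transition kernel $P$ and discount $\gamma$. Its equilibrium Q-function is $Q^*=r+\gamma PV^*$, where $V^*(s)$ is the value of (3.1) for the matrix $Q^*(s,\cdot,\cdot)$. At state $s$, the players use the saddle point of that problem.

## 4 Fully Blind Inverse Game Theory in Matrix Games

### 4.1 Problem Formulation and Ambiguity

We observe games $x_1,x_2,\dots$ and one action pair $Y_i$ from the QRE $z^*(x_i)$ of each.

**Assumption 4.1 (Linear Payoffs).** The payoff in game $x$ is $Q_x(a,b)=\langle\phi(x,a,b),\theta^*\rangle$. The features $\phi\in\mathbb R^d$ are known, $\|\phi\|\le1$, and $\|\theta^*\|=1$.

Multiplying $(\theta^*,R_1,R_2)$ by a positive constant leaves behavior unchanged, so the last condition only fixes units.

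Extend $\phi$ to mixed strategies by averaging. Let $X_1(x,z)$ have rows $\phi(x,a,z_2)-\phi(x,1,z_2)$ for $a\ge2$. Let $X_2(x,z)$ have rows $\phi(x,z_1,1)-\phi(x,z_1,b)$ for $b\ge2$. Stack them into $X(x,z)$. Because the game is zero-sum, the linear part of the affine map $z\mapsto X(x,z)\theta$ is skew-symmetric:
$$\langle X(x,z)\theta-X(x,z')\theta,\ z-z'\rangle=0.\tag{4.1}$$

Fix $\alpha\ge1$ and put $\ell=\lceil\alpha\rceil-1$. A map is *$(\alpha,\Lambda)$-smooth* if its derivatives of orders $0,\dots,\ell$ are bounded by $\Lambda$, and those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $\Lambda$.

**Assumption 4.2 (Unknown Regularizers).** There are unknown $(\alpha,\Lambda)$-smooth maps $g_j:[-1,2]^{k_j}\to\mathbb R^{k_j}$ such that, in every game,
$$X_j(x,z^*(x))\,\theta^*=g_j(z_j^*(x)),\qquad j=1,2.\tag{4.2}$$
Moreover, for some $\tau>0$, we have $\langle g_j(u)-g_j(u'),u-u'\rangle\ge\tau\|u-u'\|^2$ on $Z_j$.

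Equation (4.2) is the first-order condition of (3.1), with $g_j=\nabla R_j$ on the strategies that occur. Logit and probit responses satisfy the assumption for every $\alpha$, at any pair of positive temperatures (Lemma B.1).

### 4.2 Identifiability Conditions

Suppose that the games are i.i.d., and write $X_j^*=X_j(x,z^*(x))$. Any part of the incentives that is a function of a player's own strategy might be attributed to that player's regularizer. We remove this part and set
$$G_j=\mathbb E\big[(X_j^*-\mathbb E[X_j^*\mid z_j^*])^\top(X_j^*-\mathbb E[X_j^*\mid z_j^*])\big],\qquad G=G_1+G_2.$$
By (4.2), $G\theta^*=0$.

**Assumption 4.3 (Rank and Dispersion).** The games are i.i.d., and $v^\top Gv\ge\kappa>0$ for every unit vector $v\perp\theta^*$. Each $z_j^*$ has a density bounded by $\Lambda$.

We assume no smoothness of the distribution of games, or of the conditional means above.

**Proposition 4.4 (Identifiability).** *Suppose that Assumptions 4.1 and 4.2 hold.*

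1. *Under Assumption 4.3, the law of $(x,Y)$ determines $\theta^*$. It also determines $g_j$ almost everywhere with respect to the law of $z_j^*$.*
2. *If the feature array $\phi(x,\cdot,\cdot)$ has a bounded density on $\mathbb R^{dmn}$, then i.i.d. games satisfy Assumption 4.3 for some constants.*

The proof is in Appendix C.1.

### 4.3 Estimation via Calibrated Forecasts

The algorithms are specified in Appendix A. They rest on three ideas.

**Forecasting.** The *incentive field*
$$f(x,z)=X(x,z)\theta^*-(g_1(z_1),g_2(z_2))$$
is linear in all the unknowns. By (4.1) and (4.2), it points toward the equilibrium:
$$\langle f(x,z),z^*(x)-z\rangle\ge\tau\|z-z^*(x)\|^2,\qquad\|f(x,z)\|\le L\|z-z^*(x)\|.\tag{4.3}$$
Here $L\ge\tau$ depends only on $m,n,\Lambda$. Algorithm 1 makes forecasts whose errors are nearly uncorrelated with every field in a linear dictionary. If the dictionary approximates $f$, then (4.3) forces the forecasts to be accurate.

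**Partialling out.** Algorithm 2 inserts the forecasts into (4.2), projects out piecewise polynomials of the player's own strategy, and takes an approximate null vector. It first adds a small jitter to the forecasts. Without it, their fine structure could reveal the features, and the projection could remove the signal.

**Correction.** Algorithm 2 inherits the forecast error at first order. Algorithm 3 cancels this error using the observed actions. The cancellation needs the derivative of $g_j$, and the derivative estimate is itself corrected on a separate sample.

### 4.4 Theoretical Guarantees

For fixed $m,n,\alpha$, all three algorithms use a number of arithmetic operations polynomial in $N$ and $d$.

**Theorem 4.5 (Forecasting).** *Suppose that Assumptions 4.1 and 4.2 hold. Each game $x_t$ may depend arbitrarily on the past. For $N\ge2$, the forecasts of Algorithm 1 satisfy*
$$\frac1N\,\mathbb E\sum_{t=1}^N\|\hat z_t-z^*(x_t)\|^2\le C\left[\frac{d\log N}{N}+\Big(\frac{\log N}{N}\Big)^{\frac{2\alpha}{2\alpha+k}}\right].$$
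*The constant depends only on $m,n,\alpha,\tau,\Lambda$. The algorithm uses neither $\tau$ nor $\Lambda$.*

*Proof Sketch (Appendix C.2).* A potential argument bounds the correlation of the errors with each dictionary field in terms of that field's size. By (4.3), both the correlation with $f$ and the squared size of $f$ are comparable to the squared forecast error. ∎

For the remaining theorems, fix $d,m,n,\alpha,\tau,\Lambda,\kappa$, and let $\mathcal P$ be the class of models satisfying Assumptions 4.1–4.3. The symbols $O_P$ and $o_P$ are uniform over $\mathcal P$. The estimators use $3N$ games.

**Theorem 4.6 (Joint Recovery).** *For every $\alpha\ge1$, Algorithm 2 satisfies*
$$\|\hat\theta-\theta^*\|+\sum_{j=1}^2\|\hat g_j-g_j\|_{L^2(z_j^*)}=O_P\big(N^{-\alpha/(2\alpha+k)}\log N\big).$$

*Proof Sketch (Appendix C.4).* The residual Gram matrix nearly annihilates $\theta^*$. The jitter ensures that it keeps the spectral gap of $G$. ∎

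**Theorem 4.7 (Parametric Rate for Rewards).** *If $\alpha\ge6$ and $k<2\alpha$, Algorithm 3 satisfies*
$$\|\hat\theta-\theta^*\|=O_P(N^{-1/2}).$$

*Proof Sketch (Appendix C.5).* The condition $k<2\alpha$ is used twice. It makes the squared forecast error $o(N^{-1/2})$, and it lets $o(N)$ cells approximate $g_j$ to accuracy $N^{-1/2}$. After the two corrections, only errors of these orders remain. ∎

**Theorem 4.8 (Lower Bounds).** *Let $\alpha\ge1$ and $d\ge2$. Let $\tau,\kappa$ be sufficiently small and $\Lambda$ sufficiently large. There is $c>0$ such that, for all large $N$ and all estimators, each of the following events has probability at least $1/6$ under some model in $\mathcal P$:*

1. *$\|\hat z-z^*\|_{L^2(x)}\ge cN^{-\alpha/(2\alpha+k)}$;*
2. *$\|\hat g_1-g_1\|_{L^2(z_1^*)}\ge cN^{-\alpha/(2\alpha+k)}$;*
3. *$\|\hat\theta-\theta^*\|\ge c\max\{N^{-1/2},\,N^{-2\alpha/(2\alpha+k)}\}$.*

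*In particular, the parametric rate is impossible when $k>2\alpha$.*

*Proof Sketch (Appendix C.6).* We add small bumps with random signs to one regularizer. For the third claim, we correlate the signs with the distribution of games so that they conceal a change in $\theta^*$. The change is visible only when two games fall in the same bump. ∎

### 4.5 Robustness to Nonsmooth Regularizers

Forecasting remains possible when the regularizers have kinks or the equilibria leave some actions unused.

**Proposition 4.9.** *Suppose that Assumption 4.1 holds and that $R_1,R_2$ are arbitrary continuous, $\tau$-strongly convex functions. Run Algorithm 1 with piecewise constants and $h\approx N^{-3/(3k+4)}$. On any adaptively chosen sequence of games,*
$$\frac1N\,\mathbb E\sum_{t=1}^N\|\hat z_t-z^*(x_t)\|^2\le C_{m,n,\tau}\Big(\sqrt{d/N}+N^{-2/(3k+4)}\Big)\log N.$$

*Proof Sketch (Appendix C.3).* Replace each regularizer by its Moreau envelope in the analysis. ∎

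## 5 Extension to Markov Games

We use the linear Q-function model of Virk et al. (2025): $Q^*(s,a,b)=\langle\phi(s,a,b),\theta^*\rangle$. If the rewards and transitions are linear in $\phi$, this holds whatever the regularizers are.

**Corollary 5.1.** *Suppose that the stage games $Q^*(s,\cdot,\cdot)$ satisfy Assumptions 4.1 and 4.2. Then Theorem 4.5 holds along one equilibrium trajectory, for any state space and any unknown transition kernel. If states are sampled independently and Assumption 4.3 holds, then Theorems 4.6 and 4.7 also apply.*

*Proof.* Take $x_t=s_t$. Given the past and the current state, the actions are drawn from the QRE of the stage game. ∎

The first claim needs neither mixing nor coverage. The second concerns the Q-parameters. We do not claim a parametric rate for $r=Q^*-\gamma PV^*$, since $V^*$ contains the unknown regularizers.

## 6 Conclusion

In zero-sum games, the rewards and both players' regularizers can be decoded efficiently from one play per game. For $\alpha\ge6$, the rewards keep their parametric rate below the threshold $k=2\alpha$ and lose it above. We have not settled the boundary case, the case $\alpha<6$ with $k<2\alpha$, or the exact reward rate above the threshold. We have made no attempt to optimize constants or running times.

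## Appendix A. Algorithms

The notation $h\approx a$ means that $h$ is the largest power of two not exceeding $a$. For a player with $p=k_j$, tile $[-1,2]^p$ by cubes of side $h$, called *cells*. Let $\mathcal S_h$ consist of the functions that are polynomials of degree at most $\ell$ on each cell. Vector and matrix values are treated entrywise.

On a cell, $\psi(u)$ is the vector of monomials in coordinates centered at the cell and divided by $h$. We write $|q|$ for the Euclidean norm of the coefficients of $q$ in this basis.

**Algorithm 1 (Calibrated Forecasting).** Take $h\approx(\log N/N)^{1/(2\alpha+k)}$. For a coefficient vector $w=(\theta,q_1,q_2)\in\mathbb R^D$ with $q_j\in\mathcal S_h$, define the dictionary by
$$\Psi(x,z)w=X(x,z)\theta-(q_1(z_1),q_2(z_2)).$$
Let $B=B(m,n,\alpha)$ bound $\|\Psi\|_{\rm op}$. Set $S_0=0$ and $W_0=4B^2I$. For $t=1,\dots,N$:

1. Observe $x_t$ and put $F_t(z)=\Psi(x_t,z)W_{t-1}^{-1}S_{t-1}$.
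2. Starting from $z^1=0$, generate $N^4$ points by $z^{l+1}=\mathrm{Proj}_Z\big(z^l+4N^{-3}F_t(z^l)\big)$.
3. Draw the forecast $\hat z_t$ uniformly from these points.
4. Observe $Y_t$ and put $\xi_t=\Psi(x_t,\hat z_t)^\top(Y_t-\hat z_t)$.
5. Update $S_t=S_{t-1}+\xi_t$ and $W_t=W_{t-1}+\xi_t\xi_t^\top$.

For a new game $x$, let $\bar z(x)$ be the average over $t$ of the mean forecast that round $t$ would have made at $x$.

**Common steps.** Algorithms 2 and 3 split the data into three batches of size $N$ and compute $\bar z$ from batch 1. For each player $j$, whose index we suppress, and each remaining game $i$, they form
$$\hat X_i=X_j(x_i,\bar z(x_i)),\qquad\tilde u_i=\bar z_j(x_i)+\text{an independent uniform draw from }[-\rho,\rho]^p .$$
Game $i$ belongs to the cell containing $\tilde u_i$.

Each algorithm builds a $d\times d$ matrix $M_j$. It returns a unit vector $\hat\theta$ minimizing $\|(M_1+M_2)\theta\|$. The sign is chosen so that the batch-3 sample covariance between $X(x_i,\bar z(x_i))\hat\theta$ and $\bar z(x_i)$ has nonnegative trace.

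**Algorithm 2 (Joint Recovery).** Take $\rho=N^{-\alpha/(2\alpha+k)}\log N$ and $h\approx N^{-1/(2\alpha+k)}$. Use batch 3.

1. Regress $\hat X_i$ on $\tilde u_i$ by least squares over $\mathcal S_h$. Call the residuals $\Omega_i$.
2. Set $M_j=N^{-1}\sum_i\Omega_i^\top\Omega_i$, and compute $\hat\theta$.
3. Let $\hat g_j$ minimize $\sum_i\|\hat X_i\hat\theta-q(\tilde u_i)\|^2$ over $q\in\mathcal C_h$.

Here $\mathcal C_h\subset\mathcal S_h$ is defined by linear constraints, with $C_0=C_0(m,n,\alpha,\Lambda)$ sufficiently large. In absolute value, constant coefficients are at most $C_0$ and all others are at most $C_0h$. For cells that touch, the difference of the two polynomials has coefficients at most $C_0h^\alpha$ in either cell's basis.

**Algorithm 3 (Corrected Reward Estimation).** Take $\rho=N^{-1/4}$. Use *coarse* cells of side $h\approx N^{-1/(4\alpha-4)}$ and *fine* cells of side $h'\approx N^{-1/(2\alpha)}$. Fix a small constant $t_0>0$ depending on $\mathcal P$.

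Write $N_s=Ns^p$. A cell of side $s$ is *regular* for a batch if it contains at most $N_s/t_0$ games of that batch and these games satisfy $\sum_i\psi(\tilde u_i)\psi(\tilde u_i)^\top\succeq t_0N_sI$.

Let $A_i\in Z_j$ be the player's own component of $Y_i$. For a matrix-valued piecewise polynomial $E$, define the corrected features
$$U_i(E)=X_j(x_i,Y_i)-DE(\tilde u_i)[A_i-\tilde u_i],$$
where $DE(u)[v]$ is the derivative at $u$ in direction $v$.

1. On each coarse cell that is regular for both batches 2 and 3, use batch 2 to regress $\hat X_i$ on $\tilde u_i$. Call the polynomial fit $E_0$.
2. On the same games, regress $U_i(E_0)$ on $\tilde u_i$. Call the fit $E_1$.
3. On each fine cell that is regular for batch 3, let $\Omega_i$ be the batch-3 residuals from regressing $\hat X_i$ on $\tilde u_i$. Set $\Omega_i=0$ elsewhere.
4. For each coarse cell $c$ from step 1, define a linear map on $\mathbb R^p$-valued polynomials by
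$$V_c(q)=N_h^{-1}\sum_{i\in c,\ \text{batch }3}\Omega_i^\top Dq(\tilde u_i)[A_i-\tilde u_i].$$
   *Retain* $c$ if $\|V_c\|\le h$, in operator norm with respect to $|q|$.
5. Set $M_j=N^{-1}\sum\Omega_i^\top U_i(E_1)$, summing over batch-3 games in retained cells.

## Appendix B. Background and Derivations

We use the following standard results.

**Online gradient ascent** (Zinkevich, 2003). Let a convex set have diameter at most $2$, and let $F^1,\dots,F^T$ be arbitrary vectors of norm at most $H$. Projected ascent with step $\eta$ satisfies $\sum_l\langle F^l,y-z^l\rangle\le2/\eta+\eta TH^2/2$ for every $y$ in the set.

**Uniform convergence** (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). Clip the functions in a $D$-dimensional vector space to a fixed interval. The resulting class has $L^2$ covering numbers at most $(C/\epsilon)^{CD}$ under every probability measure. For any bounded class with such covering numbers, the expected uniform deviation of $N$-sample means is $O(\sqrt{D/N})$.

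**Testing** (Tsybakov, 2009, Chapter 2). If two laws have KL divergence at most $1/8$, every test between them has average error at least $3/8$. Suppose this bound holds whenever one coordinate of a sign vector is flipped. Then, under the uniform prior, every estimator gets at least $3/8$ of the signs wrong in expectation. It therefore gets at least a quarter wrong with probability at least $1/6$.

**Lemma B.1.** *Suppose that Assumption 4.1 holds. Let each $R_j$ be infinitely differentiable with positive definite Hessian in the interior of $Z_j$, and let $\|\nabla R_j\|\to\infty$ at the boundary. Then Assumption 4.2 holds for every $\alpha$, with suitable $\tau$ and $\Lambda$.*

*Proof.* Payoffs are bounded, so all equilibrium strategies lie in a compact interior set $K$ and satisfy the first-order condition. Put $E(u)=\sum_a e^{-Tu_a}-1/2$, where the sum includes the probability of the first action. For large $T$, the set $\{E\le0\}$ is a compact interior neighborhood of $K$. The Hessian of $E$ is positive definite.

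Let $\zeta$ be smooth and convex, vanish on $(-\infty,0]$, and have positive derivative elsewhere. Let $\chi$ be a smooth cutoff supported in the interior of $Z_j$ and equal to one near $\{E\le0\}$. Then $\chi R_j+T'\zeta(E)$ is smooth and agrees with $R_j$ near $K$. Its Hessian is positive definite near $\{E\le0\}$. On the compact remainder of $Z_j$, it is positive definite once $T'$ is large. Take $g_j$ to be its gradient. ∎

Entropy satisfies these hypotheses. So does the regularizer representing nondegenerate Gaussian shocks (Hofbauer and Sandholm, 2002).

## Appendix C. Proofs for Matrix Games

### C.1 Proof of Proposition 4.4 (Identifiability)

The law of $(x,Y)$ determines $z^*(x)=\mathbb E[Y\mid x]$, and hence $G$. Any other admissible parameter $\theta$ satisfies $G\theta=0$, so $\theta=\pm\theta^*$. The negative sign would make both $g_j$ and $-g_j$ strongly monotone on a set of full $z_j^*$-measure. This is impossible, because $z_j^*$ is not constant. Equation (4.2) now determines $g_j$.

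For the second claim, take a unit vector $v\perp\theta^*$. The matrices $Q=\langle\phi,\theta^*\rangle$ and $Q'=\langle\phi,v\rangle$ have a joint density. Given $Q$, the equilibrium is fixed and $X_1^*v$ is a nonzero linear function of $Q'$. Its conditional variance is therefore positive, so $v^\top Gv>0$.

The matrix $Q$ has bounded density and bounded support. Write $Q(a,b)=Q^\circ(a,b)+r_a$, where $r_1=0$ and the first column of $Q^\circ$ is constant. Fix $Q^\circ$. The second equation in (4.2) does not involve $r$, so strong monotonicity makes $z_2^*$ a Lipschitz function of $z_1^*$. The first equation then makes $r$ a Lipschitz function of $z_1^*$. Thus, for any measurable set $J$, the values of $r$ that give $z_1^*\in J$ have volume at most $C\operatorname{vol}(J)$. Integrating over $Q^\circ$ bounds the density of $z_1^*$. The argument for $z_2^*$ is symmetric. ∎

### C.2 Proof of Theorem 4.5 (Forecasting)

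Write $\Psi_t=\Psi(x_t,\hat z_t)$, $z_t^*=z^*(x_t)$ and $\Gamma=2D\log(1+N)+2$.

**Lemma C.1 (Calibration).** *For every $w\in\mathbb R^D$ and $\lambda>0$,*
$$\mathbb E\sum_t\langle\Psi_tw,z_t^*-\hat z_t\rangle\le\lambda\Big(B^2\|w\|^2+\mathbb E\sum_t\|\Psi_tw\|^2\Big)+\frac\Gamma\lambda.$$

*Proof.* The diameter of $Z$ is at most $2$, so $\|\xi_t\|\le2B$ and $\|F_t\|\le N/2$. Put
$$P_t=S_t^\top W_t^{-1}S_t,\qquad a_t=\xi_t^\top W_{t-1}^{-1}S_{t-1},\qquad b_t=\xi_t^\top W_{t-1}^{-1}\xi_t\le1.$$
The Sherman–Morrison formula gives
$$P_t-P_{t-1}=2a_t+b_t-\frac{(a_t+b_t)^2}{1+b_t}\le2a_t+b_t.$$
Given the past and $x_t$, the action pair is independent of the forecast. The conditional mean of $a_t$ is therefore the average of $\langle F_t(z^l),z_t^*-z^l\rangle$ over the points of step 2. By the gradient ascent bound, this average is at most $1/N$. Also,
$$\sum_tb_t\le2\sum_t\log(1+b_t)=2\log\frac{\det W_N}{\det W_0}\le2D\log(1+N).$$
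Hence $\mathbb EP_N\le\Gamma$. Finally,
$$\langle w,S_N\rangle\le\frac\lambda4w^\top W_Nw+\frac{P_N}\lambda,\qquad w^\top W_Nw\le4B^2\|w\|^2+4\sum_t\|\Psi_tw\|^2 .$$
Take expectations. ∎

Let $w$ consist of $\theta^*$ and the Taylor polynomials of $g_1,g_2$ at the cell centers. Then
$$\eta:=\sup\|\Psi w-f\|\le Ch^\alpha,\qquad\|w\|^2\le Ch^{-k},\qquad D\le d+Ch^{-k}.$$
With $e_t=\|\hat z_t-z_t^*\|$, the inequalities (4.3) give
$$\langle\Psi_tw,z_t^*-\hat z_t\rangle\ge\tfrac34\tau e_t^2-\eta^2/\tau,\qquad\|\Psi_tw\|^2\le2L^2e_t^2+2\eta^2.$$
Apply Lemma C.1 with $\lambda=\tau/(8L^2)$ and rearrange:
$$\mathbb E\sum_te_t^2\le\frac{16L^2\Gamma}{\tau^2}+\frac{B^2\|w\|^2}{4L^2}+\frac{3N\eta^2}{\tau^2}.$$
The choice of $h$ proves the theorem. ∎

For i.i.d. games and fixed $d$, Jensen's inequality now gives, for a fresh game $x$,
$$\mathbb E\|\bar z(x)-z^*(x)\|^2\le C\epsilon_N^2,\qquad\epsilon_N=(\log N/N)^{\alpha/(2\alpha+k)}.\tag{C.1}$$

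### C.3 Proof of Proposition 4.9 (Nonsmooth Regularizers)

We may assume that $\tau\le1/4$ and $d\le N$. Put $\beta=\max\{N^{-2/(3k+4)},\sqrt{d/N}\}\le1$. Let $R(z)=R_1(z_1)+R_2(z_2)$ on $Z$, and $R=+\infty$ elsewhere. Define
$$J(z)=\arg\min_y\Big\{R(y)+\frac{\|y-z\|^2}{2\beta}\Big\},\qquad g(z)=\frac{z-J(z)}\beta\in\partial R(J(z)).$$
The map $g$ splits by player and is $1/\beta$-Lipschitz. It is bounded by $C/\beta$ on the tiled cubes.

Set $f=X\theta^*-g$ and $v^*=X(x,z^*)\theta^*$. The equilibrium condition says that $v^*\in\partial R(z^*)$. Using (4.1), and writing $e=\|z-z^*\|$,
$$\begin{aligned}\langle f,z^*-z\rangle&=\langle g-v^*,J-z^*\rangle+\beta\langle g-v^*,g\rangle\\&\ge\tau\|J-z^*\|^2+\tfrac\beta2\|g\|^2-C\beta\\&\ge\tfrac\tau2e^2+\tfrac\beta4\|g\|^2-C\beta.\end{aligned}$$
The last step uses $e^2\le2\|J-z^*\|^2+2\beta^2\|g\|^2$.

Piecewise constant approximation gives $w$ with $\sup\|\Psi w-f\|^2\le Ch^2/\beta^2\le C\beta$ and $\|w\|^2\le Ch^{-k}/\beta^2$. Since $\|\Psi w\|^2\le2\|g\|^2+C$,
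$$\langle\Psi w,z^*-z\rangle\ge\tfrac\tau4e^2+\tfrac\beta8\|\Psi w\|^2-C\beta.$$
Apply Lemma C.1 with $\lambda=\beta/8$. Because $d+h^{-k}\le CN\beta^2$, the expected total squared error is at most $CN\beta\log N$. ∎

### C.4 Proof of Theorem 4.6 (Joint Recovery)

Fix a player and write
$$u_i^*=z_j^*(x_i),\qquad\delta_i=u_i^*-\tilde u_i,\qquad e_i=\|\delta_i\|+\|\bar z(x_i)-z^*(x_i)\|.$$
Under the hypotheses of either Theorem 4.6 or Theorem 4.7, we have $\epsilon_N=o(\rho)$. By (C.1) and (4.2),
$$\mathbb Ee_i^2\le C\rho^2,\qquad\|\hat X_i\theta^*-g_j(\tilde u_i)\|\le Ce_i.\tag{C.2}$$

Let $u_i'$ be $u_i^*$ plus a uniform draw from $[-\rho,\rho]^p$ that is independent of $x_i$. Given batch 1 and $x_i$, the laws of $u_i'$ and $\tilde u_i$ differ in total variation by at most $C\|\bar z(x_i)-z^*(x_i)\|/\rho$. We may therefore couple them so that
$$\mathbb P(\tilde u_i\ne u_i')=o(1).\tag{C.3}$$

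**Lemma C.2 (The Gap Survives).** *Suppose that $s^{-k}=o(N)$. Uniformly over unit vectors $v$, functions $q\in\mathcal S_s$ and subsets $I$ of batch 3,*
$$\frac1N\sum_{i\in I}\|\hat X_iv-q(\tilde u_i)\|^2\ge v^\top G_jv-16k\Big(1-\frac{|I|}N\Big)-o_P(1).$$

*Proof.* The entries of $\hat X_iv$ lie in $[-2,2]$. Clipping the entries of $q$ to this interval decreases each summand and makes it at most $16k$. So it suffices to treat clipped $q$ and the whole batch.

Condition on batch 1. Uniform convergence replaces the average by its expectation, at a cost of $O_P(\sqrt{(d+s^{-k})/N})$. By (C.1) and (C.3), this expectation is uniformly within $o_P(1)$ of $\mathbb E\|X_j^*v-q(u')\|^2$. Given the jitter, $q(u')$ is a function of $z_j^*$. The last expectation is therefore at least $v^\top G_jv$. ∎

**Lemma C.3 (Normalization).** *Let $M=M_1+M_2$. Suppose that $\|M\theta^*\|=O_P(r_N)$, where $r_N\to0$. Suppose also that, with probability tending to one, $v^\top Mv\ge\kappa/2$ for all unit $v\perp\theta^*$. Then $\|\hat\theta-\theta^*\|=O_P(r_N)$.*

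*Proof.* Write $\hat\theta=a\theta^*+bv$ with $v\perp\theta^*$ a unit vector. Minimality gives
$$|b|\kappa/2\le\|bMv\|\le\|M\hat\theta\|+\|M\theta^*\|\le2\|M\theta^*\|.$$
This proves the claim up to sign. At $\theta^*$, the trace used in the sign rule converges to $\sum_j\mathbb E\langle g_j(z_j^*),z_j^*-\mathbb Ez_j^*\rangle$. By strong monotonicity, this is at least $\tau\,\mathbb E\|z^*-\mathbb Ez^*\|^2$, which the density bound keeps away from zero. The sign is therefore correct with probability tending to one. ∎

Consider Algorithm 2, and let $\pi\in\mathcal S_h$ be the piecewise Taylor approximation of $g_j$. Orthogonality of the residuals gives
$$M_j\theta^*=\frac1N\sum_i\Omega_i^\top\big(\hat X_i\theta^*-\pi(\tilde u_i)\big).$$
Since $\sum_i\|\Omega_i\|^2\le CN$, Cauchy–Schwarz and (C.2) show that this is $O_P(\rho)$. Lemmas C.2 and C.3 give $\|\hat\theta-\theta^*\|=O_P(\rho)$.

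Next, $\pi\in\mathcal C_h$. Every $q\in\mathcal C_h$ satisfies
$$\|q(u)-q(u')\|\le C(\|u-u'\|+h^\alpha).$$
This is immediate when the two cells coincide or touch. Otherwise it follows by chaining through $O(\|u-u'\|/h)$ cells. Comparing the least-squares objectives of $\hat g_j$ and $\pi$ therefore yields
$$\frac1N\sum_i\|\hat g_j(u_i^*)-g_j(u_i^*)\|^2=O_P(\rho^2).$$
The bounded class $\mathcal C_h$ has a $1/N$-net in supremum norm of log-cardinality $O(h^{-k}\log N)$. Apply Bernstein's inequality to the squared errors on this net. Uniformly over $\mathcal C_h$, the population squared error is at most twice the empirical one plus $O_P(h^{-k}\log N/N)$. The last term is $O_P(\rho^2)$. ∎

### C.5 Proof of Theorem 4.7 (Parametric Rate)

The hypotheses give $k+8<4\alpha-4$. Hence, for large $N$,
$$h^{\alpha-1}\le N^{-1/4},\qquad(h')^\alpha\le N^{-1/2},\qquad N_h^{-1/2}\le h^4,\qquad N^{-1/2}=o(h^4).\tag{C.4}$$
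Both $N_h$ and $N_{h'}$ grow at least as a positive power of $N$. Each fine cell lies inside a coarse cell.

**Lemma C.4 (Most Games Lie in Regular Cells).** *For every $\eta>0$, there is $t_0>0$ with the following property. At most $(\eta+o_P(1))N$ games of batch 3 lie in a coarse or fine cell that is irregular for batch 2 or batch 3.*

*Proof.* Fix a side length $s\in\{h,h'\}$, and first consider the points $u_i'$. They are i.i.d. with density at most $\Lambda$. By Bernstein's inequality and a union bound, all their cell counts and cell Gram matrices are within $o(N_s)$ of their expectations, with probability tending to one.

Call a cell *heavy* if it has probability at least $\eta's^p$. The other cells hold at most $(3^p\eta'+o(1))N$ of these points in each batch.

By compactness, there is $b>0$ such that every scalar polynomial $q$ with unit coefficient norm has absolute value at most $b$ on at most a fraction $\eta'/(2\Lambda)$ of the cell. The expected Gram matrix of a heavy cell is thus at least $(b^2\eta'/2)N_sI$. Its expected count is at most $\Lambda N_s$.

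For small $t_0$, a heavy cell can therefore be irregular only if at least a constant multiple of $N_s$ points enter or leave it when $u_i'$ is replaced by $\tilde u_i$. By (C.3), this happens in $o_P(s^{-p})$ cells, and they contain $o_P(N)$ games. Take $\eta'$ small. ∎

Choose $t_0$ for $\eta=\kappa/(128k)$. Constants below may depend on $t_0$.

Condition on batch 1, all the games and all the jitters. The remaining randomness consists of independent action pairs. Regularity, $E_0$ and the $\Omega_i$ are now fixed. In a regular cell of side $s$, the least-squares fit $q$ to responses $y_i$ is linear in them and satisfies
$$|q|\le\frac C{N_s}\Big\|\sum_i\psi(\tilde u_i)\otimes y_i\Big\|\le\frac C{N_s}\sum_i\|y_i\|.\tag{C.5}$$
In particular, $|E_0|\le C$ and $\|\Omega_i\|\le C$. On a coarse cell, we also have $\|Dq\|\le C|q|/h$.

**Calm and Rough Cells.** For each coarse cell $c$ that is regular for both batches, put
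$$\varepsilon_c^2=N^{-1/2}+\frac1{N_h}\sum_{i\in c}e_i^2,$$
where the sum covers both batches. Then $\varepsilon_c\le C$. By (C.2),
$$\sum_ch^p\varepsilon_c^2=O_P(N^{-1/2}).\tag{C.6}$$
Since $A_i-\tilde u_i$ has mean $\delta_i$,
$$\|\mathbb EV_c\|\le C\varepsilon_c/h,\qquad\mathbb E\|V_c-\mathbb EV_c\|^2\le C/(N_hh^2).\tag{C.7}$$

Call $c$ *calm* if $\varepsilon_c\le c_0h^2$, and *rough* otherwise. Choose $c_0$ so that $\|\mathbb EV_c\|\le h/2$ in calm cells. By Hoeffding's inequality, a calm cell is discarded with probability at most $C\exp(-N_hh^4/C)$. By (C.4), all calm cells are retained with probability tending to one.

By (C.4) and (C.6), the rough cells have total volume $o_P(1)$. Being regular, they contain $o_P(N)$ games.

**Expansion at the True Parameter.** Let $\pi$ be the Taylor polynomial of $g_j$ at the center of $c$. Expanding $g_j(u_i^*)$ about $\tilde u_i$ and using (4.2) gives
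$$X_j(x_i,Y_i)\theta^*-D\pi(\tilde u_i)[A_i-\tilde u_i]=g_j(\tilde u_i)+r_i+\zeta_i.\tag{C.8}$$
Here
$$\zeta_i=\big(X_j(x_i,Y_i)-X_j(x_i,z^*(x_i))\big)\theta^*-D\pi(\tilde u_i)[A_i-u_i^*]$$
is bounded and has mean zero. The remainder is nonrandom and satisfies
$$\|r_i\|\le C(e_i^2+h^{\alpha-1}e_i)\le C(e_i^2+N^{-1/2}).$$

Put $q_0=E_0\theta^*-\pi$ and $q_1=E_1\theta^*-\pi$. By (C.2) and (C.5), $|q_0|\le C\varepsilon_c$. By (C.8), $q_1$ is the least-squares fit to the batch-2 responses
$$\Big((g_j-\pi)(\tilde u_i)+r_i-Dq_0(\tilde u_i)[\delta_i]\Big)+\Big(\zeta_i-Dq_0(\tilde u_i)[A_i-u_i^*]\Big).$$
The first group is nonrandom and the second has mean zero. Therefore
$$|\mathbb Eq_1|\le C(h^\alpha+\varepsilon_c^2/h),\qquad\mathbb E|q_1-\mathbb Eq_1|^2\le C(1+\varepsilon_c/h)^2/N_h.\tag{C.9}$$

Now apply (C.8) to batch 3:
$$M_j\theta^*=\frac1N\sum_{i\text{ in retained cells}}\Omega_i^\top\big(g_j(\tilde u_i)+r_i\big)+\sum_{c\text{ retained}}h^pT_c,$$
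where
$$T_c=\frac1{N_h}\sum_{i\in c,\ \text{batch }3}\Omega_i^\top\zeta_i-V_c(q_1).$$
The residuals $\Omega_i$ annihilate polynomials on each fine cell. The terms containing $g_j$ thus contribute $O((h')^\alpha)=O(N^{-1/2})$. The terms containing $r_i$ contribute $O_P(N^{-1/2})$ by (C.2).

**Contribution of the Calm Cells.** The map $V_c$ and the polynomial $q_1$ use actions from different batches, so they are independent. In a calm cell, (C.4), (C.7) and (C.9) give
$$\|\mathbb ET_c\|\le C\big(\varepsilon_ch^{\alpha-1}+\varepsilon_c^3/h^2\big)\le C\varepsilon_c^2.$$
The centered part of $V_c(q_1)$ is $V_c(q_1-\mathbb Eq_1)+(V_c-\mathbb EV_c)(\mathbb Eq_1)$. In a calm cell, $\mathbb E\|V_c\|^2\le C$ and $|\mathbb Eq_1|\le Ch$. Hence
$$\mathbb E\|T_c-\mathbb ET_c\|^2\le C/N_h.$$
The $T_c$ are independent, and there are $O(h^{-p})$ cells. The sum of $h^pT_c$ over all calm cells thus has variance $O(1/N)$, and its mean is $O_P(N^{-1/2})$ by (C.6). With probability tending to one, this is also the sum over the retained calm cells.

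**Contribution of the Rough Cells.** Here retention may depend on the noise, so we bound norms instead. A retained cell has $\|V_c\|\le h$. By (C.9),
$$\mathbb E\big[\|T_c\|\mathbf 1\{c\text{ retained}\}\big]\le CN_h^{-1/2}+h\,\mathbb E|q_1|\le C\big(N_h^{-1/2}+h^{\alpha+1}+\varepsilon_c^2\big).$$
In a rough cell, (C.4) gives $N_h^{-1/2}\le h^4\le C\varepsilon_c^2$ and $h^{\alpha+1}\le h^2N^{-1/4}\le C\varepsilon_c^2$. By (C.6), the rough cells contribute $O_P(N^{-1/2})$. We have proved that
$$\|M_j\theta^*\|=O_P(N^{-1/2}).$$

**The Spectral Gap.** Summing over retained cells, put $\hat G_j=N^{-1}\sum\Omega_i^\top\Omega_i=N^{-1}\sum\Omega_i^\top\hat X_i$. With $V_c$ applied column by column,
$$M_j-\hat G_j=\sum_{c\text{ retained}}h^p\Big[\frac1{N_h}\sum_{i\in c,\ \text{batch }3}\Omega_i^\top\big(X_j(x_i,Y_i)-\hat X_i\big)-V_c(E_1)\Big].$$
The first term in brackets has expected norm at most $C(\varepsilon_c+N_h^{-1/2})$. For the second, (C.5) gives
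$$\mathbb E|E_1|\le C\big(1+\varepsilon_c/h+N_h^{-1/2}/h\big),$$
while $\|V_c\|\le h$ in retained cells. By (C.6), it follows that $\|M_j-\hat G_j\|=o_P(1)$.

All but $(\eta+o_P(1))N$ batch-3 games lie in regular fine cells inside retained coarse cells. Lemma C.2 at scale $h'$ gives, uniformly over unit $v\perp\theta^*$,
$$v^\top(M_1+M_2)v\ge\kappa-32k\eta-o_P(1)=\tfrac34\kappa-o_P(1).$$
Lemma C.3 completes the proof. ∎

### C.6 Proof of Theorem 4.8 (Lower Bounds)

**The Games.** Put $s=1/(4m^2)$. Let $r=(r_2,\dots,r_m)$ and $r'=(r_2',\dots,r_n')$ be independent and uniform on $[0,s]^k$ and $[0,s]^{k_2}$, and put $r_1=r_1'=0$. For a variable $\omega\in\{0,\pm1\}$ specified below, set
$$\phi(a,b)=\big(r_a-r_b',\ \tfrac12\omega\,\mathbf 1\{a=2\}\big).$$
If $d>2$, append independent fair signs multiplied by $\mathbf 1\{a=2\}/(2\sqrt d)$, with zero weight in $\theta^*$. They add a positive definite diagonal block to $G$ and play no other role.

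Tile $[0,s]^k$ by cubes of side $h$ with centers $c_l$, taking $s/h$ to be an integer. The *core* of cube $l$ is $c_l+h[-1/8,1/8]^k$. In every model below, $\omega=0$ when $r$ is outside the cores. Inside a core, $\omega=\pm1$, with each value having probability at least $1/4$.

**The Regularizers.** Let $o_j\in Z_j$ be the uniform strategy, and let $\mathbf e$ be the coordinate vector of action 2. Choose a smooth function $\chi$ supported in $(-1/2,1/2)^k$, with $\nabla\chi=\mathbf e$ on $[-1/4,1/4]^k$. For signs $\sigma_l$ and $\delta=c_1h^\alpha$, define
$$H_\sigma(y)=o_1+y-2\delta\sum_l\sigma_l\nabla\chi\big((y-c_l)/h\big),\qquad H_0(y)=o_1+y.$$
Take $c_1$ small, so that $\delta\le h/16$ and $\frac12I\preceq DH_\sigma\preceq\frac32I$.

The maps $H_\sigma$ are gradients of convex functions and are uniformly $\alpha$-smooth on bounded sets. By convex duality and the inverse function theorem, their inverses are uniformly $\alpha$-smooth gradients of uniformly strongly convex functions.

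For $b\in[0,h/16]$ and $H\in\{H_0,H_\sigma\}$, let model $(b,H)$ have
$$\theta^*=\frac{(1,2b)}{\sqrt{1+4b^2}},\qquad g_1=\frac{H^{-1}}{\sqrt{1+4b^2}},\qquad g_2(u)=\frac{u-o_2}{\sqrt{1+4b^2}}.$$
Its equilibrium is
$$z_1^*=H(r+b\omega\mathbf e),\qquad z_2^*=o_2+r'.$$
For small $h$, all action probabilities are bounded below. The KL divergence between two such action laws is thus at most a constant times their squared distance. Both strategies have bounded densities.

To check the rank condition, note that $z_1^*$ carries the same information as $y=r+b\omega\mathbf e$. When $y\in c_l+h[-1/16,1/16]^k$, both signs of $\omega$ have conditional probability at least $1/4$. These cubes have total probability $8^{-k}$. The second diagonal entry of $G$ is therefore bounded below. Since $G\theta^*=0$, so is the other eigenvalue of the leading $2\times2$ block. All these models belong to $\mathcal P$.

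**Claims 1 and 2.** Use the models $(0,H_\sigma)$, with $\omega$ a fair sign on each core, and take $h\asymp N^{-1/(2\alpha+k)}$. Flipping one sign changes the law of the data by KL divergence at most $CNh^k\delta^2$. This is at most $1/8$ for small $c_1$.

For $r$ in core $l$,
$$z_1^*=o_1+r-2\delta\sigma_l\mathbf e,\qquad g_1(o_1+r)=r+2\delta\sigma_l\mathbf e.$$
The density of $z_1^*$ is bounded below on each core translated by $o_1$. An estimate of either function gives an estimate of each sign, by choosing the closer alternative in $L^2$ on the corresponding core. Each wrong sign costs at least a constant times $\delta^2h^k$ in squared error. A quarter of the signs are wrong with probability at least $1/6$, and the error is then at least a constant times $\delta$.

**Claim 3.** Take $h\asymp N^{-2/(2\alpha+k)}$, and draw the signs $\sigma_l$ independently and uniformly. On core $l$, let $\omega$ have mean $\sigma_l/2$. Compare the resulting mixture of the models $(0,H_0)$ with the mixture of the models $(\delta,H_\sigma)$.

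The games have the same law in both mixtures, as do the column player's actions. Condition on all the games. The signs remain independent, so the row actions in different cubes are independent.

Suppose that cube $l$ contains exactly one game.

- If that game is in the core, the posterior mean of $\sigma_l$ is $\omega/2$. The row action in the second mixture has mean
$$o_1+r+\delta\omega\mathbf e-2\delta(\omega/2)\mathbf e=o_1+r.$$
- If it is outside the core, then $\omega=0$ and $\sigma_l$ has posterior mean zero. The row action again has mean $o_1+r$.

The mean of an action vertex determines its law. A cube with one game therefore contributes zero KL divergence.

By convexity of KL divergence, any other cube contributes at most $C\delta^2$ per game. The expected number of games sharing a cube with another game is at most $CN^2h^k$. The divergence between the mixtures is consequently at most
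$$CN^2h^k\delta^2\le C'c_1^2\le1/8.$$
Their reward parameters are at distance at least $\delta\asymp N^{-2\alpha/(2\alpha+k)}$, and the testing bound gives this rate.

Finally, fix a small $h$, let $\omega$ be fair on the cores, and compare $(0,H_0)$ with $(c_1N^{-1/2},H_0)$. The divergence is at most $Cc_1^2$, which gives the lower bound of order $N^{-1/2}$. ∎
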